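\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hgt}{\mathrm{hgt}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Mutual Enrichment in Ranked Lists: Asymptotically Exact Bounds and the Null Distribution of mmHG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The mmHG score measures agreement at the top of two rankings of $N$ elements by minimizing a hypergeometric tail over all pairs of cutoffs. Leibovich and Yakhini bounded its p-value in polynomial time and left its null distribution open. We give a deterministic upper bound, with the same order of running time, whose ratio to the exact p-value tends to $1$ uniformly over all scores. We also show that the p-value of a score $s=e^{-L}\le 1/2$ is asymptotic to $1-\exp(-2sL^2\log^2(N/L))$ whenever $L=o(N)$. This yields an exponential limit law for the score. It also implies that the earlier bound is too large by a factor of at least $N^{3/2-o(1)}$ near the usual significance levels.
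\end{abstract}

\section{Introduction}

Genomic experiments often rank the same elements in two ways, for instance by measured binding affinity and by the strength of a candidate motif. One then asks whether the two rankings share unusually many of their leading elements. Since the number of leading elements is not known in advance, it is natural to try all cutoffs and keep the smallest hypergeometric tail. For one ranked list and a fixed target set this gives the mHG statistic, whose exact p-value is computed by dynamic programming \cite{eden,wagner}. For two ranked lists it gives the mmHG statistic, introduced for miTEA \cite{steinfeld}. The rank--rank hypergeometric overlap methods \cite{plaisier,piron} scan the same array of tests.

The minimum of $N^2$ dependent tests needs a correction. Leibovich and Yakhini \cite{ly,ly2} improved on the Bonferroni correction by a counting argument that looks one step back in each list. They studied its tightness numerically and asked for the distribution of mmHG over $S_N$. The union estimator of Karp, Luby and Madras \cite{klm} gives a randomized approximation, but neither a guaranteed upper bound nor a formula. When a single cutoff is selected, asymptotic results are known for chi-square statistics \cite{ms} and for the Berk--Jones statistic \cite{mns,ls}. We know of no earlier tightness guarantee or limit law for mmHG.

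In this work we construct a polynomial-time upper bound that is asymptotically exact at every score (Theorem~\ref{t1}). We also determine the null distribution asymptotically, with vanishing relative error, from its center down to all tails that are not exponentially small (Theorem~\ref{t2}).

\section{Background and Definitions}

\subsection{The mmHG Statistic}

Let $\pi$ be uniform in $S_N$, $N\ge2$. A \emph{cutoff} is a pair $t=(i,j)$ with $1\le i,j<N$. Put $b_t=|\{a\le i:\pi(a)\le j\}|$ and $\hgt(N,i,j,k)=\Pr(b_t\ge k)$. As in \cite{ly}, the mmHG score is $\min_t\hgt(N,i,j,b_t)$. (Allowing $i=N$ or $j=N$ only adds the value $1$.)

Given $s<1$, let $k_t$ be the least integer with $\hgt(N,i,j,k_t)\le s$, and let $A_t=\{b_t\ge k_t\}$. Then $\Pr(A_t)\le s$, and the p-value of $s$ is
\[
p=p(s,N)=\Pr\Big(\bigcup_t A_t\Big).
\]
A nonempty $A_t$ has probability at least $1/\binom Ni$, so we assume $2^{-N}\le s<1$. Throughout, logarithms are natural and
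\[
L=\log(1/s),\qquad \ell=\log(N/L),\qquad \mu=2sL^2\ell^2 .
\]
Write $i^*=\min(i,N-i)$. Since $\log\binom Ni\le i^*\log(eN/i^*)\le2\sqrt{i^*N}$, and likewise for $j$,
\begin{equation}\label{feas}
A_t\ne\emptyset\quad\Longrightarrow\quad i^*,j^*\ge L^2/(4N).
\end{equation}
The problem has two symmetries. \emph{Transposition} replaces $\pi$ by $\pi^{-1}$ and $t$ by $(j,i)$. \emph{Reversal} reverses both lists, replacing $t$ by $(N-i,N-j)$ and $b_t$ by $\bar b_t=N-i-j+b_t$.

\subsection{Coordinates for the Cutoffs}

Define
\begin{gather*}
\sigma_t^2=\frac{i(N-i)j(N-j)}{N^3},\qquad Z_t=\frac{b_t-ij/N}{\sigma_t},\\
x_i=\log\frac{i}{N-i},\qquad w_i=\frac1i+\frac1{N-i},\qquad w_t=w_iw_j,\\
d(t,t')=|x_i-x_{i'}|+|x_j-x_{j'}|,\qquad \rho(t,t')=e^{-d(t,t')/2}.
\end{gather*}
Then $x_{i+1}-x_i=w_i(1+O(w_i))$, $w_i\le\sigma_t^{-2}$, and
\begin{equation}\label{diamond}
\tfrac1{16}Ne^{-|x_i|-|x_j|}\le\sigma_t^2\le Ne^{-|x_i|-|x_j|}.
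\end{equation}
The $2\times2$ table at $t$ has expected entries $e_1=ij/N$, $e_2=i(N-j)/N$, $e_3=(N-i)j/N$ and $e_4=(N-i)(N-j)/N$. They satisfy $e_1e_4=e_2e_3$ and $\sum_\kappa 1/e_\kappa=1/\sigma_t^2$, so $e_\kappa\ge\sigma_t^2$. The functions $\log\sigma_t^2$ and $\log e_\kappa$ are $1$-Lipschitz for $d$. When $Z_t=z$, the entries are $e_\kappa+\epsilon_\kappa z\sigma_t$, with $\epsilon=(1,-1,-1,1)$. Set
\[
I_t(z)=\sum_{\kappa=1}^4e_\kappa\,\varphi(\epsilon_\kappa z\sigma_t/e_\kappa),\qquad \varphi(y)=(1+y)\log(1+y)-y .
\]

\subsection{Dependence Between Cutoffs}

We use two published results. The first is that a hypergeometric variable has the law of a sum of independent Bernoulli variables \cite{vm}.

For the second, call an event or function on $S_N$ \emph{increasing} if it does not decrease when two out-of-order entries of $\pi$ are exchanged. Johnson, Leader and Long \cite[Theorem 1]{jll} proved that any two increasing events, and hence any two increasing functions, have nonnegative covariance. Each $b_t$ is increasing. Write $A(G)=\bigcup_{t\in G}A_t$. For disjoint sets of cutoffs $G_1,G_2,\dots$ we obtain
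\begin{equation}\label{assoc}
0\le\Pr\Big(\bigcap_mA(G_m)^c\Big)-\prod_m\Pr\big(A(G_m)^c\big)\le{\sum}'\Cov(1_{A_t},1_{A_{t'}}),
\end{equation}
where $\sum'$ runs over pairs lying in different sets $G_m$. The argument is Newman's \cite{newman}. The function $\sum_{t\in G}1_{A_t}-1_{A(G)}$ is increasing, so
\[
0\le\Cov(1_{A(G)},1_{A(G')})\le\sum_{t\in G,\,t'\in G'}\Cov(1_{A_t},1_{A_{t'}}).
\]
Applying this with $G=G_1\cup\dots\cup G_{m-1}$ and $G'=G_m$ gives (\ref{assoc}) by induction.

\begin{lemma}\label{step}
Let $t=(i,j)$, $t'=(i',j)$ and $\rho=\rho(t,t')$. If $i'<i$, condition on $\pi(i+1),\dots,\pi(N)$ and put $\nu=i$. If $i'>i$, condition on $\pi(1),\dots,\pi(i)$ and put $\nu=N-i$. The conditional law of $Z_{t'}$ depends only on $z=Z_t$. It is the law of $\rho z+\xi$, where $\xi$ is a sum of independent centered variables bounded by $1/\sigma_{t'}$, and
\[
\mathrm{Var}\,\xi=(1-\rho^2)\frac{\nu}{\nu-1}\Big(1+\vartheta\frac{|z|}{\sigma_t}\Big),\qquad|\vartheta|\le1 .
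\]
\end{lemma}
\begin{proof}
By reversal assume $i'<i$. Then $b_{t'}$ is hypergeometric, with $i'$ draws from $i$ items of which $b_t$ are marked. Its mean is $b_ti'/i$ and its variance is $\frac{i'(i-i')}{i-1}\frac{b_t}i(1-\frac{b_t}i)$. With $q=j/N$,
\[
\frac{b_t}i\Big(1-\frac{b_t}i\Big)=q(1-q)\Big(1+\frac{z\sigma_t}{e_1}\Big)\Big(1-\frac{z\sigma_t}{e_2}\Big).
\]
The last two factors are nonnegative, lie on opposite sides of $1$, and are within $|z|/\sigma_t$ of $1$. The claim now follows from
\begin{equation}\label{rho}
\rho=\frac{i'\sigma_t}{i\sigma_{t'}},\qquad\frac{i'(i-i')}{i}=(1-\rho^2)\frac{i'(N-i')}{N}.
\end{equation}
\qed
\end{proof}

\begin{lemma}\label{two}
Let $t\ne t'$, $d=d(t,t')$ and $\rho=\rho(t,t')$.

(a) $\Cov(1_{A_t},1_{A_{t'}})\le\rho s$.

(b) Suppose that $0<v\le\min(\sigma_t,\sigma_{t'})$, that $Z_t\ge v$ on $A_t$, and that $Z_{t'}\ge v$ on $A_{t'}$. Then
\[
\Pr(A_t\cap A_{t'})\le3\big(\Pr(A_t)+\Pr(A_{t'})\big)e^{-\min(d,1)v^2/300}.
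\]
\end{lemma}
\begin{proof}
Let $t^\circ$ be whichever of $(i',j)$ and $(i,j')$ has the larger $\sigma$. Then $\sigma_{t^\circ}^2\ge\sigma_t\sigma_{t'}$ and $\rho=\rho(t,t^\circ)\rho(t^\circ,t')$. The sequence $Z_t,Z_{t^\circ},Z_{t'}$ is a Markov chain. Indeed, if $t^\circ=(i',j)$, its first two terms are functions of the set $\pi^{-1}(\{1,\dots,j\})$, and the transpose of Lemma~\ref{step} applies. The other case is symmetric.

(a) We use the classical diagonalization by polynomials. Let $X=b_{(i,j)}$ and $X'=b_{(i',j)}$ with $i'<i$. In terms of falling factorials,
\[
\E[(X')_m|X]=\frac{(i')_m}{(i)_m}(X)_m,\qquad\E[(j-X)_m|X']=\frac{(N-i)_m}{(N-i')_m}(j-X')_m .
\]
Functions of $X$ have the basis $X^m$, $0\le m\le\min(i^*,j^*)$. In this basis the self-adjoint operator $f\mapsto\E[\E[f(X)|X']|X]$ is triangular, with diagonal entries $(i')_m(N-i)_m/((i)_m(N-i')_m)$. For $m\ge1$ these are at most $e^{-|x_i-x_{i'}|}$. So the maximal correlation of $X$ and $X'$ is at most $e^{-|x_i-x_{i'}|/2}$. Maximal correlation is submultiplicative along a Markov chain, and both indicators have variance at most $s$.

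(b) Condition on $Z_t=z\ge v$, and put $a=(1-\rho)z/2$. Let $\xi_1,\xi_2$ be the noise terms of Lemma~\ref{step} in the two steps of the chain. If $Z_{t'}\ge z$, then either $|\xi_1|\ge a$, or $|\xi_1|<a$ and $\xi_2\ge a$. In the latter case $|Z_{t^\circ}|\le2z$. The relevant conditional variances are therefore at most $12(1-\rho)z/v$, and the summands are bounded by $1/v$. Bernstein's inequality gives
\[
\Pr(Z_{t'}\ge z\mid Z_t=z)\le3\exp\Big(-\frac{a^2}{25(1-\rho)z/v}\Big)\le3e^{-(1-\rho)v^2/100}.
\]
The same holds with $t$ and $t'$ exchanged. Split $A_t\cap A_{t'}$ according to which of $Z_t,Z_{t'}$ is larger, and use $1-\rho\ge\min(d,1)/3$.\qed
\end{proof}

\section{Algorithms and Results}

We construct two upper bounds, each valid for all $N$ and $s$. The first will be tight for exponentially small scores, and the second for the remaining ones. In running times, an arithmetic operation or an elementary function has unit cost. With tabulated factorials, one $\hgt$ value costs $O(N)$.

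\subsection{Bounding the p-value -- A Window Bound}\label{s31}

We first lengthen the backward step of \cite{ly}. Let $r=\lceil\log\log(N+2)\rceil$. Let $A_t^\circ$ be the event that $A_t$ occurs and that no $A_{t'}$ occurs with $t'$ lexicographically before $t$ and $\|t-t'\|_\infty\le r$. Put $U_1=\sum_t\Pr(A_t^\circ)$. The first cutoff at which $A_t$ occurs is always counted. Any other counted cutoff is more than $r$ away from it. Hence
\begin{equation}\label{u1}
p\le U_1\le p+\sum_{\|t-t'\|_\infty>r}\Pr(A_t\cap A_{t'}).
\end{equation}

To compute $\Pr(A_t^\circ)$, cut the positions at $i-r,\dots,i+r$ and the values at $j-r,\dots,j+r$, omitting cuts outside $[1,N-1]$. The resulting contingency table determines whether $A_t^\circ$ occurs. Its inner rows and columns, at most $4r$ in all, have sum $1$. The table is specified by the location of the $1$ in each of them and by its top left entry. So there are at most $N(2r+2)^{4r}=N^{1+o(1)}$ tables. The probability of each is the product of the factorials of its margins, divided by $N!$ and by the factorials of its entries. Once the $k_t$ are known, $U_1$ therefore costs $N^{3+o(1)}$ operations.

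\subsection{A Sojourn Bound for the p-value}\label{s32}

For larger scores, the cutoffs at which $A_t$ occurs form clusters too wide for such a window. We instead divide their expected total weight by a lower bound on the expected weight of a cluster. This idea underlies Aldous's clumping heuristic \cite{aldous}. We make it an inequality by stopping in one coordinate at a time, as is done in multiparameter maximal inequalities \cite{wichura}. Set
\[
R=\ell^{1/4},\qquad h=L^{-1/2},\qquad D=\{t:\sigma_t^2\ge RL\}.
\]
Write $i'\preceq i$ if $0\le x_i-x_{i'}\le h$. For a set $G$ of cutoffs, let $G^+$ consist of all $(i',j')$ with $i'\preceq i$ and $j'\preceq j$ for some $(i,j)\in G$. For nonempty $A_t$ define
\[
g_t=\sum_{i'\preceq i}w_{i'}\Pr(A_{(i',j)}\mid b_t=k_t)=\sum_{i'\preceq i}w_{i'}\,\hgt(i,k_t,i',k_{(i',j)}).
\]
Note that $g_t\ge w_i>0$. Let $\gamma$ be the minimum of $g_t$ over $t\in D^+$ with $A_t\ne\emptyset$, or $1$ if there is no such $t$.

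\begin{lemma}\label{sojourn}
For $G\subseteq D$ we have $\Pr(A(G))\le Q(G):=\gamma^{-2}\sum_{t\in G^+}w_t\Pr(A_t)$.
\end{lemma}
\begin{proof}
Let $G_{i'}$ be the set of $(i',j)$ such that $i'\preceq i$ for some $(i,j)\in G$. Put $T=\sum_{i'}w_{i'}1_{A(G_{i'})}$. On $A(G)$, select the lexicographically last $t=(i,j)\in G$ at which $A_t$ occurs. The event that a given $t$ is selected is determined by $\pi(i+1),\dots,\pi(N)$. Given these entries, $b_{(i',j)}$ is hypergeometric with $b_t\ge k_t$ marked items, and its tail increases with the number of marked items. Thus the conditional mean of $T$ on this event is at least $g_t\ge\gamma$. It follows that
\[
\gamma\Pr(A(G))\le\E T=\sum_{i'}w_{i'}\Pr(A(G_{i'})).
\]
Now $G_{i'}\subseteq D^+$, and $D^+$ is invariant under transposition. The transposed argument, applied to $G_{i'}$, gives
\[
\gamma\Pr(A(G_{i'}))\le\sum_{j':(i',j')\in G^+}w_{j'}\Pr(A_{(i',j')}).
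\]
Combining the two inequalities proves the lemma.\qed
\end{proof}

Outside $D$ it suffices to look one step in each of the four directions. Put $Y_t=b_t\bar b_t/N$ and $F=\sum_{t\notin D}w_t\E[Y_t^21_{A_t}]$.

\begin{lemma}\label{edge}
$p\le\Pr(A(D))+F$.
\end{lemma}
\begin{proof}
Suppose the score is at most $s$, and let it be attained at $t$ with $b_t=b$. Since $s<1$, both $b$ and $\bar b_t$ are positive. If $\pi(i)>j$, then $b_{(i-1,j)}=b$, and
\[
\hgt(N,i-1,j,b)=\hgt(N,i,j,b)-\tfrac bi\Pr(b_t=b)
\]
contradicts minimality. Using also the two symmetries, we get
\[
\pi(i)\le j,\quad\pi^{-1}(j)\le i,\quad\pi(i+1)>j,\quad\pi^{-1}(j+1)>i .
\]
For a fixed $t$, the law of $\pi$ given $b_t$ is invariant under independent shuffles of the positions up to $i$, the positions after $i$, the values up to $j$, and the values after $j$. So the four conditions have conditional probability
\[
\frac{b_t}i\cdot\frac{b_t}j\cdot\frac{\bar b_t}{N-i}\cdot\frac{\bar b_t}{N-j}=w_tY_t^2 .
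\]
Summing over $t\notin D$ bounds the probability that the minimum is attained outside $D$.\qed
\end{proof}

Partition $D$ into sets $G$ according to the integer parts of $x_i$ and $x_j$. Lemmas~\ref{sojourn} and~\ref{edge} and the left inequality in (\ref{assoc}) give
\[
p\le U_2:=1-\prod_G\max\{0,1-Q(G)\}+F .
\]
The $k_t$ and $\gamma$ require $O(N^3)$ $\hgt$ values, and the remaining work is $O(N^4)$. Our final bound is
\[
U(s,N)=\min\{1,U_1,U_2\}.
\]

\begin{theorem}\label{t1}
The bound $U$ is computable in $O(N^4)$ operations. There is a sequence $\varepsilon_N\to0$ such that, for all $N$ and $s$,
\[
p(s,N)\le U(s,N)\le(1+\varepsilon_N)\,p(s,N).
\]
\end{theorem}

\begin{theorem}\label{t2}
(a) Let $N\to\infty$, with $s=s_N\le1/2$ and $L=o(N)$. Then
\[
p(s,N)\sim U(s,N)\sim1-\exp\big(-2sL^2\log^2(N/L)\big).
\]
In particular, $8(\log N)^2(\log\log N)^2$ times the mmHG score converges in distribution to an exponential variable with mean $1$.

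(b) For every $\theta\in(0,\log2)$ there is $C$ such that, for all large $N$ and all $s\in[e^{-\theta N},1/2]$,
\[
C^{-1}\min(1,\mu)\le p(s,N)\le C\min(1,\mu).
\]
\end{theorem}

The running time and the inequality $p\le U$ have been shown. The rest is proved in Sections~\ref{s34} and~\ref{s35}.

\subsection{Comparison to Earlier Bounds}

The first bound of \cite{ly} equals $\sum_t\Pr(A_t)$. Their refined bound, which we call $B$, is no larger. It uses $O(N^3)$ $\hgt$ values, that is, $O(N^4)$ operations. (The bound of \cite{steinfeld} concerns a different variant of the score.) The following statement uses Lemma~\ref{tail} below and is not needed elsewhere.

\begin{proposition}
If $L\to\infty$ and $L=o(N)$, then eventually $B\ge csN^{3/2}L^{1/2}$ for an absolute constant $c>0$. Consequently $B/p\ge(c/3)(N/L)^{3/2}/\log^2(N/L)$ for large $N$.
\end{proposition}
\begin{proof}
The threshold $k_t$ grows by $0$ or $1$ when one coordinate of $t$ grows by $1$. Suppose that $k_{(i-1,j)}=k_{(i,j-1)}=k_t$. Then $k_{(i-1,j-1)}\ge k_t-1$, so the set $\psi_5$ of \cite[Section 3.2]{ly} is counted at $b=k_t$. It contributes $\Pr(b_t=k_t)\,k_t(k_t-1)/(ij)$ to $B$, which is a sum of nonnegative terms.

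On the square $N/10\le i,j\le N/5$, Lemma~\ref{tail} gives $k_t=ij/N+o(N)$. Along each row or column, at most a fraction $1/5+o(1)$ of the steps therefore increase $k_t$. So at least a fraction $3/5-o(1)$ of the square contributes. By the same lemma each contribution has order $s\sqrt{L/N}$. Finally, $p\le(1+o(1))\mu$ by Theorem~\ref{t2}.\qed
\end{proof}

For example, at scores whose p-value tends to $0.05$, the bound $U$ tends to $0.05$, whereas $B\ge N^{3/2-o(1)}$.

\subsection{Assessment of Tightness -- Subexponential Scores}\label{s34}

Here we prove Theorem~\ref{t2}(a). Until the last paragraph of this section, assume $L\to\infty$ and $L=o(N)$. Then $\ell,R\to\infty$ and $h\to0$. Put $u=\sqrt{2L}$, and call $t$ \emph{regular} if $\sigma_t^2\ge RL/2$. For large $N$ all cutoffs in $(D^+)^+$ are regular. At regular cutoffs, $u/\sigma_t\to0$ and $w_i,w_j=o(1/L)$. The next two lemmas hold along every sequence of regular cutoffs, and hence uniformly. Let $u_t$ be the value of $Z_t$ when $b_t=k_t$.

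\begin{lemma}\label{tail}
Let $t$ be regular. Then $u_t\sim u$ and $\Pr(b_t=k_t)\sim su/\sigma_t$. For every fixed real $y$, $\Pr(Z_t\ge u_t+y/u)\sim se^{-y}$. If $d(t,t')=O(1/L)$, then $u(u_t-u_{t'})\to0$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_t$ and let $u/2\le z\le2u$. Expanding $\varphi$ gives
\[
I_t(z)=\frac{z^2}2+\sum_{m\ge3}\frac{(-z)^m}{m(m-1)}\sum_\kappa\epsilon_\kappa^m\sigma^me_\kappa^{1-m}.
\]
The quantity $\sigma^me_\kappa^{1-m}$ is at most $\sigma^{2-m}$, and its logarithm is $2m$-Lipschitz for $d$. Therefore, when $d(t,t')=O(1/L)$,
\begin{equation}\label{I}
I_t(z)\sim\frac{z^2}2,\qquad\partial_zI_t(z)\sim z,\qquad I_t(z)-I_{t'}(z)=O\Big(\frac{z^3}{L\sigma}\Big)=o(1).
\end{equation}
For a possible value $z$ of $Z_t$, the four table entries are $e_\kappa(1+o(1))$ and tend to infinity. Stirling's formula gives $\Pr(Z_t=z)\sim e^{-I_t(z)}/(\sigma\sqrt{2\pi})$. Moreover,
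\[
\frac{\Pr(Z_t=z+1/\sigma)}{\Pr(Z_t=z)}=\frac{(e_2-z\sigma)(e_3-z\sigma)}{(e_1+z\sigma+1)(e_4+z\sigma+1)}=e^{-(1+o(1))z/\sigma}.
\]
This ratio decreases in $z$, so a geometric series bounds the tail from above. The first $K\sigma/z$ terms, with $K$ arbitrarily large, give a matching lower bound. Hence
\begin{equation}\label{mills}
\Pr(Z_t\ge z)\sim\frac\sigma z\Pr(Z_t=z)\sim\frac{e^{-I_t(z)}}{z\sqrt{2\pi}}.
\end{equation}
The outer terms are asymptotic for all real $z$ in our range, because rounding $z$ changes $I_t$ by $O(u/\sigma)$. By definition, $\Pr(Z_t\ge u_t)\le s<\Pr(Z_t\ge u_t-1/\sigma)$. With (\ref{I}) and (\ref{mills}), this gives first $u_t\sim u$, then $\Pr(A_t)\sim s$, and then the other assertions about $t$. It also gives $\Pr(Z_{t'}\ge u_t)\sim s\sim\Pr(Z_{t'}\ge u_{t'})$, which forces $u(u_t-u_{t'})\to0$.\qed
\end{proof}

Let $W$ and $W'$ be independent Brownian motions started at $0$, with drift $-1$ and variance $2$ per unit time.

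\begin{lemma}\label{local}
Fix $n$ and a regular $t=(i,j)$. Let $i=i_0>\dots>i_{n-1}$ and $j=j_0>\dots>j_{n-1}$. Suppose $L(x_i-x_{i_a})\to\tau_a$ and $L(x_j-x_{j_a})\to\tau'_a$, where both limit sequences are finite and strictly increasing. Conditionally on $Z_t=z$, with $z\sim u$, the array $u(Z_{(i_a,j_{a'})}-z)$ converges in distribution to $W(\tau_a)+W'(\tau'_{a'})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{step}, $(Z_{(i_a,j)})_a$ is a Markov chain. Consider a step of length $d\sim\tau/L$ from a value asymptotic to $u$. The increment, multiplied by $u$, has mean tending to $-\tau$ and variance tending to $2\tau$. Its summands are $o(1)$. The central limit theorem and induction on $a$ give the limit $W(\tau_a)$, and transposition gives $W'(\tau'_{a'})$ for the chain $(Z_{(i,j_{a'})})_{a'}$. The first chain is a function of the set $\pi^{-1}(\{1,\dots,j\})$. Given this set, the law of the second depends only on $Z_t$. So the two chains are conditionally independent.

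For $a,a'\ge1$ put $t_1=(i_a,j)$, $t_2=(i,j_{a'})$ and $t_3=(i_a,j_{a'})$. Let $\rho_m=\rho(t,t_m)$, $\alpha=i_a/i$, $\beta=j_{a'}/j$, and
\[
\Delta=Z_{t_3}-\rho_1Z_{t_2}-\rho_2Z_{t_1}+\rho_1\rho_2Z_t .
\]
By (\ref{rho}),
\[
\sigma_{t_3}\Delta=\sum_{m\le i:\ \pi(m)\le j}(1_{m\le i_a}-\alpha)(1_{\pi(m)\le j_{a'}}-\beta).
\]
List the $b_t$ points of this sum in random order. Given $b_t$, their positions and their values are independent samples without replacement from $\{1,\dots,i\}$ and $\{1,\dots,j\}$. The conditional second moment of the sum is thus
\[
b_t\,\alpha(1-\alpha)\beta(1-\beta)\Big(1+\frac{b_t-1}{(i-1)(j-1)}\Big).
\]
The last factor is at most $2$, and $b_t\le2ij/N$ because $z\le\sigma_t$. By (\ref{rho}), the conditional mean of $\Delta^2$ is at most $4(1-\rho_1^2)(1-\rho_2^2)=O(L^{-2})$. In the identity
\[
Z_{t_3}-z=\rho_1(Z_{t_2}-z)+\rho_2(Z_{t_1}-z)-(1-\rho_1)(1-\rho_2)z+\Delta,
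\]
the last two terms are therefore $o(1/u)$ in probability.\qed
\end{proof}

\subsubsection*{The upper estimate inside $D$.}
Let $t\in D^+$, fix $K>1$, and consider the terms of $g_t$ with $\tau=L(x_i-x_{i'})\in[1/K,K]$. By Lemmas~\ref{tail} and~\ref{local},
\[
\Pr(A_{(i',j)}\mid b_t=k_t)=\Pr(W(\tau)\ge0)+o(1)
\]
uniformly. The weights $Lw_{i'}$ are asymptotic to the spacings of $\tau$, which tend to $0$. These terms of $Lg_t$ thus form a Riemann sum. Letting $K\to\infty$, with $\zeta$ standard normal,
\[
\liminf L\gamma\ge\int_0^\infty\Pr\big(\zeta\ge\sqrt{\tau/2}\big)\,d\tau=2\E[\zeta^21_{\zeta>0}]=1 .
\]
For each part $G$ of our partition, $G^+$ lies in a square of side $1+h$ in the coordinates $(x_i,x_j)$. So $\sum_{t\in G^+}w_t\le1+o(1)$, and $Q(G)\le(1+o(1))sL^2\to0$. By (\ref{diamond}), $D$ lies in $|x_i|+|x_j|\le\ell$, so there are at most $(2+o(1))\ell^2$ parts. Hence
\begin{equation}\label{up}
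U_2\le1-e^{-(1+o(1))\mu}+F .
\end{equation}

\subsubsection*{The upper estimate outside $D$.}
If $i,j\le N/2$, then $Y_t\le b_t$, whose mean is at most $4\sigma_t^2$. If $i,j\ge N/2$, the same holds with $\bar b_t$. If $i\le N/2\le j$, then $Y_t\le i(N-j)/N\le4\sigma_t^2$, and the fourth case is symmetric. Thus in all cases $\E e^{\lambda Y_t}\le\exp(4\sigma_t^2(e^\lambda-1))$ for $\lambda\ge0$. Taking $\lambda=\log(1+L/(4\sigma_t^2))$ gives $\Pr(\lambda Y_t\ge y)\le e^{L-y}$, so
\[
\lambda^2\E[Y_t^21_{A_t}]\le\int_0^\infty2y\min(e^{-L},e^{L-y})\,dy\le s(2L+2)^2 .
\]
Split the cutoffs $t\notin D$ with $A_t\ne\emptyset$ into the shells
\[
2^{-m-1}RL\le\sigma_t^2<2^{-m}RL,\qquad m\ge0 .
\]
On shell $m$, concavity gives $\lambda\ge\log(1+2^m)/(4R)\ge(m+1)/(8R)$. For fixed $i$, the number $j^*$ varies by a factor of at most $4$ within a shell, so the corresponding $w_j$ sum to $O(1)$. By (\ref{feas}), the relevant $w_i$ sum to $O(\ell)$. Therefore
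\begin{equation}\label{F}
F=O\Big(sL^2\ell R^2\sum_{m\ge0}(m+1)^{-2}\Big)=O(sL^2\ell^{3/2})=o(\mu).
\end{equation}

\subsubsection*{The lower estimate.}
We follow the block method of Pickands \cite{pickands}. Fix $\eta\in(0,1)$ and an integer $n\ge2$. Consider the points of the grid $(\eta/L)\mathbb Z^2$ in the region $|x|+|x'|\le\ell-\log R-3$. Replace each by the cutoff whose coordinates $(x_i,x_j)$ are nearest. This moves it by $o(1/L)$, and the cutoff lies in $D$ by (\ref{diamond}). Tile the grid by $n\times n$ blocks and keep those inside the region. Their number is
\begin{equation}\label{count}
(1+o(1))\frac{2\ell^2L^2}{(n\eta)^2}=(1+o(1))\frac{\mu}{s(n\eta)^2}.
\end{equation}

Let $G$ be a block and $t$ its largest corner. Put $M=\max_{0\le a<n}W(a\eta)$, and define $M'$ likewise from $W'$. By Lemma~\ref{tail}, the law of $u(Z_t-u_t)$, divided by $s$, converges on bounded intervals to $e^{-y}dy$. All thresholds $u_{t'}$ in $G$ equal $u_t+o(1/u)$. Conditioning on $Z_t$, Lemma~\ref{local} and Fatou's lemma give, uniformly in $G$,
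\[
\liminf\frac{\Pr(A(G))}s\ge\int_{-\infty}^\infty e^{-y}\Pr(y+M+M'>0)\,dy=(\E e^M)^2 .
\]
To bound $\E e^M$, let $K=(n-1)\eta$ and $M^*=\max_{[0,K]}W$. Changing measure by the martingale $e^W$ reverses the drift. So for $y>0$, $e^y\Pr(M^*\ge y)$ is the probability that $W(\tau)+2\tau$ reaches $y$ by time $K$. Integrating over $y$,
\[
\E e^{M^*}=1+\E\max_{\tau\le K}(W(\tau)+2\tau)\ge1+K\ge n\eta .
\]
Let $a=\eta^{1/4}$. The strong Markov property, at the first time $W\ge y$, gives
\[
\Pr(M\ge y-a)\ge\Pr(M^*\ge y)\Pr\Big(\min_{[0,\eta]}W\ge-a\Big).
\]
Hence $\E e^M\ge c_\eta n\eta$, where $c_\eta=e^{-a}\Pr(\min_{[0,\eta]}W\ge-a)\to1$ as $\eta\to0$. With (\ref{count}), we obtain $\sum_G\Pr(A(G))\ge(c_\eta^2-o(1))\mu$.

It remains to bound the covariances in (\ref{assoc}). Two cutoffs that are $m\ge1$ grid steps apart have $d\ge m\eta/(2L)$. If $d\le1$, Lemma~\ref{two}(b) with $v=\sqrt L$ bounds their covariance by $6se^{-m\eta/600}$. If $d>1$, the geometric mean of the two bounds in that lemma is at most $3se^{-L/600}e^{-m\eta/(8L)}$. Each point has at most $4m$ points at distance $m$. So for one block, the pairs with $d>1$ contribute $O(sL^2e^{-L/600})=o(s)$. A block has at most $4n$ points at any given distance from its complement. So the pairs with $d\le1$ and exactly one point in the block contribute at most $C_\eta ns$, where $C_\eta$ depends only on $\eta$. Now (\ref{assoc}) and (\ref{count}) give
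\begin{equation}\label{low}
p\ge1-e^{-(c_\eta^2-o(1))\mu}-\Big(\frac{C_\eta}{n\eta^2}+o(1)\Big)\mu .
\end{equation}

\subsubsection*{Proof of Theorem~\ref{t2}(a).}
By passing to subsequences, we may assume that $\mu$ is bounded or that $\mu\to\infty$. If $\mu$ is bounded, then $L\to\infty$, since $s\le1/2$ and $\ell\to\infty$. Also $\mu/(1-e^{-\mu})$ is bounded. Then (\ref{up}) and (\ref{F}) give $U\le(1+o(1))(1-e^{-\mu})$. Letting $N\to\infty$, then $n\to\infty$, and then $\eta\to0$ in (\ref{low}) gives the matching lower bound for $p$.

For fixed $y>0$, the score $s_y=y/(8(\log N)^2(\log\log N)^2)$ has $\mu\to y$. So $p(s_y,N)\to1-e^{-y}$, which is the limit law. Finally, $\mu$ increases with $s$ for $s\le e^{-2}$. If $\mu\to\infty$, then eventually $s\ge s_y$ for each $y$, and so $p$ and $U$ tend to $1$.\qed

\subsection{Assessment of Tightness -- Exponentially Small Scores}\label{s35}

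Assume now that $L\ge\delta N$ for a fixed $\delta\in(0,1)$, and that $N$ is large. The constants $c,C>0$ may depend on $\delta$. Put $v=\delta^2\sqrt N/8$. If $A_t\ne\emptyset$, then (\ref{feas}) gives $\sigma_t^2\ge i^*j^*/(4N)\ge v^2$.

Let $H$ be the binary entropy function. The estimates $e^{mH(k/m)}/(m+1)\le\binom mk\le e^{mH(k/m)}$ and $\varphi(y)\le y^2$ show that every possible value $z$ of $Z_t$ satisfies
\[
\Pr(Z_t=z)\ge(N+1)^{-2}e^{-I_t(z)}\ge(N+1)^{-2}e^{-z^2}.
\]
This exceeds $s$ when $0\le z\le\sqrt{L/2}$. That range includes the value of $Z_t$ at $b_t=\lceil ij/N\rceil$. Hence $k_t>\lceil ij/N\rceil$, and $Z_t>\sqrt{L/2}\ge v$ on $A_t$. Since $\min(d(t,t'),1)\ge\|t-t'\|_\infty/N$, Lemma~\ref{two}(b) gives
\[
\Pr(A_t\cap A_{t'})\le3\big(\Pr(A_t)+\Pr(A_{t'})\big)e^{-c\|t-t'\|_\infty}.
\]
Let $X=\sum_t1_{A_t}$. Summing over all pairs gives $\E X^2\le C\,\E X$. By the Cauchy--Schwarz inequality,
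\begin{equation}\label{second}
C^{-1}\E X\le p\le\E X .
\end{equation}
Summing only over the pairs in (\ref{u1}), and using (\ref{second}), gives
\begin{equation}\label{exp}
U_1\le p+Ce^{-cr}\E X\le(1+o(1))\,p .
\end{equation}

\subsubsection*{Proof of Theorem~\ref{t1}.}
If $p=0$, then $U_1=0$. Otherwise $U/p\le N!$, so it suffices to show that $U/p\to1$ along every sequence of scores with $N\to\infty$. Any such sequence has a subsequence of one of three kinds. If $s>1/2$, then $p\ge p(1/2,N)\to1$, while $U\le1$. If $s\le1/2$ and $L=o(N)$, Theorem~\ref{t2}(a) applies. If $L\ge\delta N$ for some $\delta>0$, then (\ref{exp}) applies.\qed

\subsubsection*{Proof of Theorem~\ref{t2}(b).}
By part (a) and the same subsequence argument, it suffices to treat $\delta N\le L\le\theta N$. There $\mu$ has order $sN^2$ and tends to $0$. Since $\E X\le sN^2$, by (\ref{second}) we only need a lower bound on $\E X$ of this order.

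Choose $\alpha\in(0,1/12)$ with $H(1/2-\alpha)-H(6\alpha)>\theta$. Let $i$ and $j$ be within $\alpha N$ of $N/2$. If $b_t\ge(1/2-2\alpha)N$, the symmetric difference of $\{\pi(1),\dots,\pi(i)\}$ and $\{1,\dots,j\}$ has at most $6\alpha N$ elements. For large $N$, this has probability at most
\[
e^{NH(6\alpha)}\Big/\binom Ni\le(N+1)e^{N(H(6\alpha)-H(1/2-\alpha))}\le s .
\]
So $k_t\le\lceil(1/2-2\alpha)N\rceil$, and $A_t\ne\emptyset$. As shown above, $k_t>\lceil ij/N\rceil$. With $k=k_t$,
\[
\frac{\Pr(b_t=k)}{\Pr(b_t=k-1)}=\frac{(i-k+1)(j-k+1)}{k(N-i-j+k)}\ge\alpha^2 .
\]
Therefore $s<\Pr(b_t\ge k_t-1)\le(1+\alpha^{-2})\Pr(A_t)$. This holds for at least $\alpha^2N^2$ cutoffs, as required.\qed

\section{Concluding Remarks}

The mmHG p-value has a deterministic polynomial-time upper bound whose relative error vanishes uniformly in the score. For small p-values with $L=o(N)$, the correct multiple testing factor is asymptotically $2L^2\log^2(N/L)$, in place of Bonferroni's $N^2$.

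The bound $U$ is valid for every $N$, but the closed formula is only asymptotic. We give no explicit rate for $\varepsilon_N$, and our estimates suggest slow convergence. We have not compared $U$ and $B$ numerically; at a given $N$ one may report the smaller of the two. A closed form for the leading constant when $L$ is proportional to $N$, and the complexity of computing $p$ exactly, remain open.

\end{document}
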